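\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Fixed Hierarchies of Energy Efficient Users with Enough Carriers: A Gain-Independent Guarantee and Its Doubly Exponential Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two energy efficient users who choose their powers one after the other are known to end up on different carriers in most cases. We ask what remains of this coordination when $N$ users move in a fixed order over $K\ge N$ carriers. Powers are unconstrained, the target SINR is above $0$~dB, and the channel gains are commonly known. The gains are arbitrary, provided that the users can be assigned distinct usable carriers. We prove that a Stackelberg equilibrium exists, and that every equilibrium gives every user at least its marginal contribution to the maximum-product carrier assignment, divided by a factor that does not depend on the gains. Under i.i.d.\ Rayleigh fading, every user therefore has the full diversity order $K$. If nothing is decoded below $0$~dB, each user captures a carrier of its own, and for $N=K$ the resulting assignment is optimal up to a gain-independent factor. The factor in the guarantee is doubly exponential in $N$, and we show that this cannot be avoided. For every efficiency function with such a decoding threshold, we construct networks with $N=K$ and gains in $\{0\}\cup[1/2,4/3]$ in which a constant fraction of the users obtain their single-user optimum at one equilibrium and lose a factor $2^{2^{\Omega(N)}}$ at another.
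\end{abstract}

\section{Introduction}

In a cognitive radio network, users do not access the spectrum at the same time. The primary user (PU) transmits first, and each secondary user (SU) senses the carriers before choosing its powers. Terminals run on batteries, so a natural goal for each of them is to deliver as many bits per joule as possible. One would like to know whether the order of access is enough to make such users share the spectrum well.

The energy efficient power control game is due to Goodman and Mandayam \cite{goodman}. Meshkati \emph{et al.} \cite{meshkati} extended it to several carriers and found that a Nash equilibrium may not exist. Hierarchy was studied on a single carrier in \cite{lasaulce}. Our starting point is the work of Haddad, Hayel and Habachi \cite{hhh} on two users and two carriers. They showed that hierarchy induces \emph{spectrum coordination}: when both users want the same carrier, the leader typically either keeps the follower away, raising its power if necessary, or retreats to the other carrier.

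The two-user game with any number of carriers was solved in \cite{twouser}, where the authors point out the difficulty of the multi-user case. Wiecek \emph{et al.} \cite{wiecek} considered $N$ levels, with each user's SINR accounting for the levels above it. In their algorithms, the users take the best idle carrier in a suitable order. The outcome is an equilibrium if every user obtains a gain within a factor $1+\gamma^*$ of its best one, where $\gamma^*$ is the target SINR. No extra power is then needed for deterrence. In the remaining cases, their guarantee deteriorates with the gains. We know of no earlier guarantee for all equilibria with an arbitrary number of users, arbitrary gains and a given order.

We approach the problem by viewing the game as an auction in which received powers are the bids. The benchmark that emerges is a multiplicative form of the Vickrey payoff in an assignment market \cite{shapley,leonard}. Gkatzelis \emph{et al.} \cite{gkatzelis} proved that equilibria are efficient in procurement auctions where bidders make final offers in turn. The radio game has two further features: a user must outbid the interference by a fixed factor, and it can jam carriers that it does not win. We determine how fast the resulting losses can build up along the hierarchy. The upper bound uses a doubling induction similar to the one for sequential scheduling in \cite{curse}. The lower bound uses the idea, familiar from finitely repeated games \cite{benoit}, that multiple equilibria late in a game provide credible threats early on.

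For $N\le K$ users who can be assigned distinct usable carriers, and for $\gamma^*>1$, our contributions are the following.
\begin{itemize}
\item An equilibrium exists, and \emph{every} equilibrium gives \emph{every} user at least its Vickrey benchmark divided by a gain-independent factor.
\item With a decoding threshold at $0$~dB, each user captures its own carrier. If also $N=K$, any fixed hierarchy solves the maximum-product assignment problem up to a gain-independent factor.
\item With such a threshold and $N=K$, the worst-case loss relative to the benchmark is $2^{2^{\Theta(N)}}$, along an infinite sequence of values of $N$. The lower bound concerns exact equilibria. It relies on equal gains and zero gains.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:ee} describe the network and the utility, and Section \ref{sec:game} defines the game. Section \ref{sec:se} states the guarantee. Section \ref{sec:coord} treats coordination and the worst case. Section \ref{sec:impl} discusses fading and overload, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

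\section{The Cognitive Radio System Model}\label{sec:model}

There are $N$ users, $K$ carriers and one receiver. User $1$ is the PU, and users $2,\dots,N$ are SUs. User $n$ has gain $g_{nk}\ge0$ on carrier $k$, where a zero gain means that the carrier is unavailable to it. It chooses a power vector $\mb p_n\in[0,\infty)^K$. We absorb the noise variance into the gains, so the signal-to-interference-plus-noise ratio (SINR) is
\begin{equation*}
\gamma_{nk}=\frac{g_{nk}p_{nk}}{1+\sum_{i\ne n}g_{ik}p_{ik}}.
\end{equation*}
As in \cite{hhh}, a user suffers interference from both earlier and later users. We say that user $n$ \emph{captures} carrier $k$ if $\gamma_{nk}>1$. At most one user can capture a given carrier.

An \emph{assignment} is an injective map $\pi$ from users to carriers. Except in Section \ref{sec:over}, we assume that some assignment satisfies $g_{n\pi(n)}>0$ for all $n$. In particular, $N\le K$.

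\section{Network Energy Efficiency}\label{sec:ee}

The utility of user $n$, with its transmission rate normalized to one, is
\begin{equation}\label{eq:u}
u_n=\frac{\sum_k f(\gamma_{nk})}{\sum_k p_{nk}},
\end{equation}
and $u_n=0$ if $\mb p_n=0$. The efficiency function $f:[0,\infty)\to[0,1]$ is continuous, nondecreasing and not identically zero, and $f(x)/x\to0$ as $x\to0$. This makes $u_n$ continuous in the powers. Let $\gamma^*$ maximize $f(x)/x$. We assume throughout that $\gamma^*>1$, and we write
\begin{equation*}
f^*=f(\gamma^*),\qquad \kappa=\frac{\gamma^*}{f^*}>1,\qquad \delta=\sup_{0<x\le1}\frac{f(x)}{x}.
\end{equation*}
A user alone in the network obtains its \emph{single-user optimum} $\max_k g_{nk}/\kappa$.

We say that $f$ has a \emph{decoding threshold} if $f(1)=0$, that is, if $\delta=0$. The usual choice $f(x)=(1-e^{-x})^{100}$ has $\gamma^*\approx6.5$, $\kappa\approx7.6$ and $\delta\approx1.2\cdot10^{-20}$.

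Two consequences of (\ref{eq:u}) will be used repeatedly. First, $u_n$ is a weighted average of the per-carrier efficiencies $f(\gamma_{nk})/p_{nk}$. Second, an efficient user cannot transmit much power:
\begin{equation}\label{eq:power}
\textstyle\sum_k p_{nk}\le K/u_n .
\end{equation}

\section{The Game Theoretic Framework}\label{sec:game}

\subsection{The hierarchical game}

The gains are common knowledge. Users move once each, in the order $1,\dots,N$. A strategy of user $n$ maps $(\mb p_1,\dots,\mb p_{n-1})$ to $\mb p_n$.

\begin{definition}[\textbf{Stackelberg equilibrium}]
A Stackelberg equilibrium (SE) is a profile of strategies such that, after every history, the user who moves maximizes its utility given the strategies of the later users.
\end{definition}

This is subgame perfection in pure strategies. The subgame that starts with user $n$ depends on the history only through the \emph{levels}
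\begin{equation*}
L_k=1+\textstyle\sum_{i<n}g_{ik}p_{ik}.
\end{equation*}
We call $\mb L=(L_k)$ the \emph{state}.

\subsection{The assignment benchmark}

For a set $S$ of users, let
\begin{equation*}
\Pi(S,\mb L)=\max_{\pi}\prod_{n\in S}\frac{g_{n\pi(n)}}{L_{\pi(n)}},
\end{equation*}
where $\pi$ ranges over the assignments of $S$, and $\Pi(\emptyset,\mb L)=1$. With $\mathcal N=\{1,\dots,N\}$, define
\begin{equation*}
\Pi^*=\Pi(\mathcal N,\mb 1),\qquad V_n=\frac{\Pi^*}{\Pi(\mathcal N\setminus\{n\},\mb 1)}.
\end{equation*}
Thus $\log V_n$ is the Vickrey payoff of user $n$ when the carriers have values $\log g_{nk}$. It does not depend on the order of play, and it is computed by solving two maximum-weight matching problems.

For instance, let $N=K=2$ and $g_{21}\ge g_{22}$. Then
\begin{equation*}
V_1=\max\{g_{11}g_{22}/g_{21},\ g_{12}\}.
\end{equation*}
The two terms correspond to deterrence and retreat in \cite{hhh}.

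\section{Characterization of the Stackelberg Equilibria}\label{sec:se}

Set
\begin{equation*}
D=2\kappa K^3,\qquad \Gamma_m=D^{2^m-1}.
\end{equation*}

\begin{prop}\label{prop:main}\textbf{(First main result) Existence and guarantee}\\
Under the assumptions of Sections \ref{sec:model} and \ref{sec:ee}, an SE exists. At every SE,
\begin{equation*}
u_n\ge V_n/\Gamma_N\qquad\text{for all } n.
\end{equation*}
\end{prop}

The proof is given in Appendix \ref{app:main}. By (\ref{eq:power}), a guarantee for the later users bounds the interference that they can cause. This tells the current user how much power makes it safe, which gives it a guarantee of its own.

The factor is much smaller when the best assignment is well separated from the others.

\begin{prop}\label{prop:sep}
Let $\pi$ attain $\Pi^*$. Suppose that, for each $r\ge1$, every assignment that differs from $\pi$ for exactly $r$ users has a product of gains at most $D^{-r}\Pi^*$. Then $u_n\ge V_n/D^N$ for all $n$ at every SE.
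\end{prop}

The proof is given in Appendix \ref{app:sep}.

\section{Spectrum Coordination}\label{sec:coord}

\subsection{General result}

\begin{prop}\label{prop:coord}\textbf{(Second main result) Spectrum coordination}\\
Suppose that $f$ has a decoding threshold or, more generally, that
\begin{equation}\label{eq:leak}
\delta\,\Gamma_N\max_k g_{nk}<V_n\qquad\text{for all } n.
\end{equation}
Then, at every SE, every user captures a carrier. If moreover $N=K$, each user $n$ captures exactly one carrier $\mu(n)$, and
\begin{equation*}
\prod_n g_{n\mu(n)}\ge\frac{\Pi^*}{2^N\Gamma_N},\qquad
\frac{V_1}{\Gamma_N}\le u_1\le 2^N\Gamma_NV_1 .
\end{equation*}
\end{prop}

The proof is given in Appendix \ref{app:coord}. In a fully loaded network, $V_1$ is therefore the PU's utility up to a gain-independent factor, and not only a lower bound. For $f(x)=(1-e^{-x})^{100}$, Condition (\ref{eq:leak}) can hold only in very small networks. With a decoding threshold, it always holds.

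Coordination here means that every user dominates a carrier of its own. We do not exclude weaker transmissions by other users on that carrier. If each radio can use only one carrier at a time, the proofs of Props. \ref{prop:main}--\ref{prop:coord} apply unchanged, and under (\ref{eq:leak}) every SE is exactly orthogonal.

\subsection{Extreme case}

The double exponential in $\Gamma_N$ is a property of the game itself.

\begin{prop}\label{prop:lower}\textbf{(Third main result) The worst case}\\
Let $f$ have a decoding threshold. There is a constant $c>0$ such that, for infinitely many $N$, some network with $K=N$ and all gains in $\{0\}\cup[1/2,4/3]$ has the following two equilibria.
\begin{itemize}
\item At the first, every user $n\le cN$ obtains its single-user optimum.
\item At the second, every user $n\le cN$ obtains $u_n\le 2^{-2^{cN}}V_n$.
\end{itemize}
At both, each user transmits on one carrier, and these carriers are distinct.
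\end{prop}

The proof is given in Appendix \ref{app:lower}. It has two parts. We first build a group of late users who can evict an early user from its carrier at no cost to themselves. A user facing this threat accepts any plan that is cheaper than defending itself.

We then make the early users enforce such plans on each other. Suppose that defense costs $\nu_m$ times the lowest interference level when $m$ early users remain. One user can be made to raise that level by a factor of about $\nu_m$. The next can then be made to jam at about $\nu_{m-1}$ times the new level. Up to a polynomial factor, this gives $\nu_{m+1}\ge\nu_m\nu_{m-1}$.

Prop. \ref{prop:lower} also shows that orthogonality does not imply energy efficiency. No user interferes with another at the bad equilibrium, and the whole loss is due to threats that are never carried out.

\section{Implementation Issues}\label{sec:impl}

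\subsection{Fading channels}

Gain-independent factors do not affect outage exponents. Prop. \ref{prop:main} therefore determines these exponents exactly.

\begin{corol}
Fix $N\le K$, let the gains be i.i.d.\ exponential with unit mean, and select an SE measurably for each realization. Then every user $n$ has diversity order $K$:
\begin{equation*}
\lim_{\epsilon\to0}\frac{\log\Pr\{u_n\le\epsilon\}}{\log\epsilon}=K.
\end{equation*}
\end{corol}

\begin{proof}
Since $u_n\le\max_kg_{nk}/\kappa$, the probability is at least $(1-e^{-\kappa\epsilon})^K$.

For the other direction, fix an assignment $\sigma$ of the users other than $n$, and a carrier $j$ that it leaves free. Put $X_k=g_{nk}$ if $k$ is free, and $X_k=g_{nk}g_{ij}/g_{ik}$ if $k=\sigma(i)$. These $K$ variables involve disjoint sets of gains, so they are independent. For the second type,
\begin{equation*}
\Pr\{X_k\le x\}=\mathbb E\Big[\frac{x}{x+g_{nk}}\Big]\le x\big(1+\ln(1+1/x)\big),
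\end{equation*}
and the same upper bound holds for the first type.

When $\sigma$ is optimal for the other users, $V_n\ge X_k$ for every $k$: give $k$ to user $n$ and move its holder, if any, to $j$. A union bound over the pairs $(\sigma,j)$ gives
\begin{equation*}
\Pr\{V_n\le x\}\le K^Nx^K\big(1+\ln(1+1/x)\big)^K.
\end{equation*}
Take $x=\Gamma_N\epsilon$ and apply Prop. \ref{prop:main}.
\end{proof}

By comparison, if the users take the best idle carrier in a fixed order \cite[Algorithm 1]{wiecek}, user $n$ chooses among $K-n+1$ independent gains. Its diversity order is then $K-n+1$, which equals $1$ for the last user at full load.

\subsection{Overloaded networks}\label{sec:over}

When carriers are scarce, the hierarchy favors the last users.

\begin{corol}
Let $N>K$, let all gains be positive, and let $f$ have a decoding threshold. Then an SE exists. At every SE, the last $K$ users capture one carrier each, and the first $N-K$ users, including the PU, obtain zero utility.
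\end{corol}

\begin{proof}
The subgame of the last $K$ users at state $\mb L$ is the game with gains $g_{nk}/L_k$. By Props. \ref{prop:main} and \ref{prop:coord}, it has an SE, and at each of its equilibria these users capture all the carriers. An earlier user thus obtains zero whatever it does, so all its actions are optimal.
\end{proof}

\section{Conclusion}\label{sec:conc}

When the users can be given distinct usable carriers and $\gamma^*>1$, any fixed hierarchy guarantees each of them its Vickrey benchmark up to a gain-independent factor. With a decoding threshold, it also gives each of them a carrier of its own. The factor can, however, be doubly exponential in the number of users. Our example relies on ties, on unavailable carriers and on the ability to transmit on several carriers at once. We do not know whether the same growth occurs for generic gains or for single-carrier radios.

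\appendices

\section{Proof of Prop. \ref{prop:main}}\label{app:main}

Let $E_n(\mb L)$ be the set of paths $(\mb p_n,\dots,\mb p_N)$ induced by the equilibria of the subgame that starts with user $n$ at state $\mb L\in[1,\infty)^K$. A \emph{continuation} of an action of user $n$ is an element of $E_{n+1}(\mb L')$, where $\mb L'$ is the state after that action.

A \emph{certificate} for a set $S$ of users at $\mb L$ consists of an assignment $\pi$ of $S$ and positive numbers $U_n,P_n$ such that, for all $i,n\in S$,
\begin{equation}\label{eq:cert}
L_{\pi(n)}\le P_n,\quad g_{n\pi(n)}=U_nP_n,\quad g_{i\pi(n)}\le U_iP_n .
\end{equation}
The first lemma is the standard construction of minimal prices in an assignment market \cite{leonard}, in multiplicative form.

\begin{lemma}\label{lem:cert}
If $\Pi(S,\mb L)>0$, there is a certificate with $U_n\ge\Pi(S,\mb L)/\Pi(S\setminus\{n\},\mb L)$ for all $n\in S$.
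\end{lemma}

\begin{proof}
Write $h_{nk}=g_{nk}/L_k$ and let $\pi$ be optimal. For $i\ne n$, give the arc $n\to i$ the weight $a(n,i)=h_{i\pi(n)}/h_{i\pi(i)}$. By optimality, the product of the weights around any cycle is at most $1$. Let $\rho_n\ge1$ be the largest product along a simple path starting at $n$, the empty path included. Deleting cycles from a walk does not decrease its product, so $\rho_n\ge a(n,i)\rho_i$. Hence $P_n=L_{\pi(n)}\rho_n$ and $U_n=h_{n\pi(n)}/\rho_n$ satisfy (\ref{eq:cert}).

Now remove user $n$, and move each other user on its best path to the carrier of its predecessor. This is an assignment of $S\setminus\{n\}$ with product $\Pi(S,\mb L)/U_n$, which proves the inequality.
\end{proof}

\begin{lemma}\label{lem:guar}
Let the last $m$ users have a certificate at $\mb L$, and let $y$ be the first of them.
\begin{itemize}
\item[(a)] User $y$ has an action that gives $u_y\ge U_y/(\kappa K^2\Gamma_{m-1})$ under every continuation.
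\item[(b)] Every path in $E_y(\mb L)$ gives $u_n\ge U_n/\Gamma_m$ for all $n\ge y$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $m$, with nothing to prove for $m=0$. Let $y$ transmit only on $\pi(y)$, with received power $\gamma^*K^2\Gamma_{m-1}P_y$. The certificate remains valid for the later users, so each of them obtains $u_i\ge U_i/\Gamma_{m-1}$. By (\ref{eq:power}) and (\ref{eq:cert}), each has received power at most $K\Gamma_{m-1}P_y$ on $\pi(y)$. The noise plus interference there is at most
\begin{equation*}
\big(1+(m-1)K\Gamma_{m-1}\big)P_y\le K^2\Gamma_{m-1}P_y .
\end{equation*}
The SINR of $y$ is thus at least $\gamma^*$, which gives (a).

On an equilibrium path, $y$ does at least as well. By (\ref{eq:power}) and (\ref{eq:cert}), its received power on $\pi(n)$ is at most $\kappa K^3\Gamma_{m-1}P_n$. The new level of $\pi(n)$ is therefore at most $D\Gamma_{m-1}P_n$. Multiplying every $P_n$ and dividing every $U_n$ by $D\Gamma_{m-1}$ gives a certificate for the later users at the new state. By induction, they obtain at least $U_n/(D\Gamma_{m-1}^2)=U_n/\Gamma_m$.
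\end{proof}

Lemmas \ref{lem:cert} and \ref{lem:guar} give the bound in Prop. \ref{prop:main}.

For existence, we follow the method of Harris \cite{harris}, with (\ref{eq:power}) providing compactness. We show by backward induction that $E_n$ has nonempty values, has a closed graph and is locally bounded. This is trivial for $E_{N+1}$, which contains only the empty path. Assume it for $E_{n+1}$, and define
\begin{equation*}
w_n(\mb L)=\sup_{\mb p_n}\ \min_{e}\ u_n(\mb L,\mb p_n,e),
\end{equation*}
where $e$ ranges over the continuations of $\mb p_n$. The minimum is attained and is lower semicontinuous in $(\mb L,\mb p_n)$, so $w_n$ is lower semicontinuous. It is finite, and it is positive by Lemmas \ref{lem:cert} and \ref{lem:guar}(a).

Continuations of different actions can be selected independently. For a continuation $e$ of $\mb p_n$, we therefore have
\begin{equation}\label{eq:threat}
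(\mb p_n,e)\in E_n(\mb L)\iff u_n(\mb L,\mb p_n,e)\ge w_n(\mb L).
\end{equation}
Lower semicontinuity of $w_n$ shows that $E_n$ has a closed graph. It also shows that $w_n$ is locally bounded away from zero, so $E_n$ is locally bounded by (\ref{eq:power}). Finally, the pairs $(\mb p_n,e)$ with $u_n\ge w_n(\mb L)/2$ form a nonempty compact set. A maximizer of $u_n$ on this set belongs to $E_n(\mb L)$ by (\ref{eq:threat}). \hfill$\square$

\section{Proof of Prop. \ref{prop:sep}}\label{app:sep}

Repeat the construction of Lemma \ref{lem:cert} at $\mb L=\mb 1$ with the weights $Da(n,i)$. By assumption, cycles still have product at most $1$. We obtain a certificate with $U_n\ge V_n/D^{N-1}$ and $g_{i\pi(n)}\le U_iP_n/D$ for $i\ne n$.

Call an action of user $i$ \emph{moderate} if its total power is at most $2\kappa K/U_i$. It then adds at most $P_n/K$ to the level of $\pi(n)$, for $n\neq i$. We claim that, after moderate actions, every equilibrium path gives each remaining user $u_n\ge U_n/(2\kappa)$. By (\ref{eq:power}), their actions are then moderate too.

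Argue by backward induction, and let $y$ be the next user. Transmitting only on $\pi(y)$ with received power $2\gamma^*P_y$ is moderate. After this action all later actions are moderate, so the noise plus interference on $\pi(y)$ is at most $2P_y$. This gives $u_y\ge U_y/(2\kappa)$. The equilibrium action of $y$ does at least as well and is thus moderate, which proves the claim. Since $2\kappa\le D$, the proposition follows. \hfill$\square$

\section{Proof of Prop. \ref{prop:coord}}\label{app:coord}

On a carrier that user $n$ does not capture, its efficiency is at most $\delta g_{nk}$. By (\ref{eq:leak}) and Prop. \ref{prop:main}, this is less than $u_n$. Since $u_n$ is an average, user $n$ captures some carrier.

Let $N=K$. Then the captured carriers define a bijection $\mu$, and $u_n$ is at most the efficiency of user $n$ on $\mu(n)$. Let $\mb L^n$ be the state before user $n$ moves, and let $\mb T=\mb L^{N+1}$. The received power of user $n$ on $\mu(n)$ exceeds $T_{\mu(n)}/2$, so
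\begin{equation}\label{eq:up}
\prod_nu_n\le 2^N\,\frac{\prod_ng_{n\mu(n)}}{\prod_kT_k}.
\end{equation}

Put $S_n=\{n,\dots,N\}$ and $Z_n=\Pi(S_n,\mb L^n)\prod_kL^n_k$. For fixed $S$, the quantity $\Pi(S,\mb L)\prod_kL_k$ is nondecreasing in $\mb L$. Lemmas \ref{lem:cert} and \ref{lem:guar}(a) therefore give
\begin{equation*}
D^{2^{N-n}}u_n\ge\frac{\Pi(S_n,\mb L^n)}{\Pi(S_{n+1},\mb L^n)}\ge\frac{Z_n}{Z_{n+1}} .
\end{equation*}
Multiply these inequalities over $n\ge2$. Since $Z_2\ge\Pi^*/V_1$ and $Z_{N+1}=\prod_kT_k$, comparison with (\ref{eq:up}) gives the right-hand inequality in
\begin{equation*}
D^{-2^{N-1}}\le\frac{u_1}{V_1}\le 2^ND^{2^{N-1}-1}\,\frac{\prod_ng_{n\mu(n)}}{\Pi^*}.
\end{equation*}
The left-hand inequality is the case $n=1$. Both claims follow, because $\prod_ng_{n\mu(n)}\le\Pi^*$. \hfill$\square$

\section{Proof of Prop. \ref{prop:lower}}\label{app:lower}

\subsection{Preliminaries}

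Here $f(1)=0$. We call $1/u_n$ the \emph{cost} of user $n$. It is at least the smallest per-carrier cost $p_{nk}/f(\gamma_{nk})$ over the carriers that the user captures, and it is infinite if there are none. By (\ref{eq:threat}), an action and a continuation form an equilibrium path as soon as every action has some continuation under which the mover's cost is no smaller.

A user \emph{takes} a carrier if it more than doubles its level. A user can capture a carrier only if it takes it and no later user does. If a user with gain $1$ raises a level from $L$ to $T>2L$, its cost on that carrier is at least
\begin{equation}\label{eq:cost}
\frac{T-L}{f(T/L-1)}\ge\max\{\kappa L,\ T/2\}.
\end{equation}
The cost equals the left-hand side if no later user transmits there.

Let $\psi(L,Q)$ be the minimum of the left-hand side of (\ref{eq:cost}) over $T\ge Q$, $T>2L$. A user \emph{holds the carrier at $Q$} if it raises the level to a minimizing $T$. Using the power $\max\{\gamma^*L,Q\}$ shows that
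\begin{equation}\label{eq:psi}
\psi(L,Q)\le\kappa\max\{L,\ Q/\gamma^*\}.
\end{equation}
Also, $\psi(1,Q)=\kappa$ when $Q\le1+\gamma^*$.

\subsection{The network}

Let $\beta=\min\{4/3,(1+\gamma^*)/2\}$, so that $1<\beta<\gamma^*$. Fix an integer $t$ with $C:=\beta^t\ge8\kappa$, and let $H$ be a large integer. All gains not listed below are zero.
\begin{itemize}
\item There are $H$ \emph{pool carriers} and $H-1$ \emph{pool users}. Pool users have gain $1$ on every pool carrier. We give the pool carriers the initial level $2$, which is equivalent to halving all gains on them.
\item A \emph{cell} with target carrier $j$ consists of two new carriers $d,d'$ and two new users $r,z$, who move consecutively in this order. Both have gain $1$ on $d$ and $d'$, and $z$ has gain $\beta$ on $j$.
\item Each pool carrier is the target of one cell of depth $t$. For $i\ge2$, each of the two carriers of a cell of depth $i$ is the target of one cell of depth $i-1$.
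\item A last user $z_0$ has gain $1$ on every carrier.
\end{itemize}
The pool users move first, then the cells in order of decreasing depth, and then $z_0$. We have $N=K=(2^{t+1}-1)H$. An assignment with positive gains exists, so by Appendix \ref{app:main} every action has a continuation.

\subsection{The cells provide credible threats}

Consider a moment at which a cell, or $z_0$, is about to move. Call a carrier \emph{closed} if it belongs to the pool or to a cell that has already moved. All other carriers have level $1$.

\begin{lemma}\label{lem:cells}
Suppose that the lowest level of a closed carrier is $\ell\ge2$, attained at $k_0$. Let $J\not\ni k_0$ be a set of closed carriers. Suppose that each $j\in J$ is the target of a cell that has not moved, and that $L_j\le\beta^i\ell$, where $i$ is the depth of that cell. Then there is an equilibrium path on which $k_0$ and the carriers of $J$ are taken, and no other closed carrier is used. If $J=\emptyset$, the remaining users transmit on one carrier each on this path, and these carriers are distinct.
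\end{lemma}

\begin{proof}
We use induction on the number of remaining cells. If there are none, $z_0$ takes $k_0$ at SINR $\gamma^*$. Otherwise, let the next cell be $(r,z,d,d')$, with target $j$ and depth $i$. The target is closed, so $L_j\ge\ell$.

\emph{Step 1: the responses of $z$.} Suppose that $r$ leaves the levels $T\ge T'$ on $d,d'$, with $T>2$. Put $\ell_1=\min\{\ell,T\}$.

(i) Suppose that $\psi(T',\ell_1)\le\kappa L_j/\beta$. We claim that holding $d'$ at $\ell_1$, followed by any continuation that does not use $d'$, is an equilibrium path for $z$. Its cost is $\psi(T',\ell_1)$. Under any action, the cost of $z$ on $j$ is at least $\kappa L_j/\beta$. Its cost on $d$ is at least $\kappa T$, which is at least $\psi(T',\ell_1)$ by (\ref{eq:psi}). A deviation can thus be cheaper only if it takes $d'$ and leaves it below $\ell_1$. In that case $d'$ has level above $2$ and is the lowest closed carrier. By induction, some continuation takes it, and the deviation does not pay.

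(ii) Suppose that $T'\ge L_j/\beta$. Then taking $j$ at SINR $\gamma^*$, followed by any continuation that does not use $j$, is an equilibrium path. Indeed, its cost $\kappa L_j/\beta$ is the least possible for $z$.

If the condition in (i) fails, then $T'>L_j/\beta$. This follows from (\ref{eq:psi}) and $\ell_1/\gamma^*\le L_j/\beta$.

\emph{Step 2: the deviations of $r$.} Put $Q=\ell$ if $j\notin J$, and $Q=\max\{\ell,L_j/\beta\}$ if $j\in J$. We show that every action of $r$ has a continuation under which its cost is at least $\psi(1,Q)$. By symmetry, let the levels on $d,d'$ be $T\ge T'$. Any continuation will do if $Q\le1+\gamma^*$, if $T\le2$, or if $T'\ge Q$. Assume that none of these holds.

Suppose first that (i) applies, and let $z$ hold $d'$ at $\ell_1$. Then $r$ can capture only $d$. Continue by the induction hypothesis, as follows.
\begin{itemize}
\item If $T\ge Q$, use $k_0$ and the empty set. The cost of $r$ is at least $\psi(1,Q)$.
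\item If $T<Q$ and $T\le\ell$, use $d$ as the lowest closed carrier, and the empty set. Then $d$ is taken.
\item If $\ell<T<Q$, then $T<L_j/\beta\le\beta^{i-1}\ell$. Hence $i\ge2$, and $d$ is the target of a cell of depth $i-1$. Use $k_0$ and the set $\{d\}$. Again $d$ is taken.
\end{itemize}
None of these continuations uses $d'$, as (i) requires.

Suppose now that (i) does not apply. Then $L_j/\beta<T'<Q$, which forces $Q=\ell>1+\gamma^*$. Hence $2<\ell/\beta<T'<\ell$. Let $z$ take $j$ as in (ii), and continue with $d'$ as the lowest closed carrier and the empty set. Then $d'$ is taken, and the cost of $r$ is at least $(T+T'-2)/f(T-1)$. If $T\ge\ell$, this is at least $\psi(1,\ell)$. If $T<\ell$, then $f(T-1)\le f(\ell-1)$ and
\begin{equation*}
T+T'-2\ge 3\ell/2-2\ge\ell-1,
\end{equation*}
so the cost is again at least $\psi(1,\ell)$.

\emph{Step 3: the path.} If $j\notin J$, let $r$ hold $d$ at $\ell$ and let $z$ hold $d'$ at $\ell$. Case (i) applies, because $\psi(1,\ell)\le\kappa\ell/\beta$ by (\ref{eq:psi}). If $j\in J$, let $r$ hold both $d$ and $d'$ at $Q$, with equal powers, and let $z$ take $j$ as in (ii).

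In both cases, $k_0$ is still a lowest closed carrier. Continue by induction with $k_0$ and $J\setminus\{j\}$. The carriers of $r$ and $z$ are not used again, so the cost of $r$ is exactly $\psi(1,Q)$. By Step 2, this is an equilibrium path.
\end{proof}

\subsection{Equilibrium paths in the pool}

From now on, a state is a vector of pool levels, all at least $2$. Suppose that $m$ pool users have yet to move. A \emph{bottom set} is a set $A$ of $m+1$ pool carriers whose levels do not exceed those of the other pool carriers. Its highest level, denoted by $\lambda$, is the $(m+1)$-th lowest pool level.

\begin{lemma}\label{lem:pool}
Let $A$ be a bottom set, and let $J$ be a set of other pool carriers with levels at most $C\lambda$. There is an equilibrium path on which all carriers of $A\cup J$ are taken and no other pool carrier is used.
\end{lemma}

\begin{proof}
For $m=0$, this is Lemma \ref{lem:cells}. For $m\ge1$, fix $a\in A$ with level $\lambda$, and let $k\in A\setminus\{a\}$ minimize $\psi(L_k,\lambda)$. The mover holds $k$ at $\lambda$. Then $A\setminus\{k\}$ is a bottom set of the new state, with the same highest level. Continue by induction with the same $J$. The mover's cost is $\psi(L_k,\lambda)\le\kappa\lambda$.

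After a deviation, continue by induction with a bottom set $A'$ of the new state and with $J=\emptyset$. A carrier $k'$ captured by the deviator lies outside $A'$, which has $m$ elements. Its new level is therefore at least $\lambda$. If $k'\in A\setminus\{a\}$, the cost on it is at least $\psi(L_{k'},\lambda)\ge\psi(L_k,\lambda)$. Otherwise $L_{k'}\ge\lambda$, and the cost is at least $\kappa\lambda$. The deviation does not pay.
\end{proof}

For $1\le m\le H-1$, let $c_m(\mb L)=1/w_{H-m}(\mb L)$. By (\ref{eq:threat}), this is the largest cost that the mover accepts when $m$ pool users remain. Define
\begin{equation*}
\nu_m=\inf_{\mb L}\ \frac{c_m(\mb L)}{\min_kL_k},
\end{equation*}
where the minimum is over the pool.

\begin{lemma}\label{lem:base}
We have $\nu_m\ge4\kappa$ and $c_m(\mb L)\ge\kappa\lambda$.
\end{lemma}

\begin{proof}
After any action, let $A'$ be a bottom set of the new state, with highest level $\lambda'$. By Lemma \ref{lem:pool}, some continuation takes every pool carrier of level at most $C\lambda'$. Suppose that the mover still captures a carrier $k$. Then $k\notin A'$, and by (\ref{eq:cost}) the cost on $k$ is at least $C\lambda'/2\ge4\kappa\lambda'$. This gives the first claim.

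One of the $m+1$ carriers of $A'\cup\{k\}$ had level at least $\lambda$ before the action. If it lies in $A'$, then $\lambda'\ge\lambda$. If it is $k$, the cost on $k$ is at least $\kappa\lambda$ by (\ref{eq:cost}). This gives the second claim.
\end{proof}

\subsection{Amplification}

Put $\eta=1-\max\{1/4,1/\gamma^*\}>0$ and $\xi=\eta f^*/H$.

\begin{lemma}\label{lem:amp}
For $m\le H-2$, the following hold.
\begin{itemize}
\item[(a)] $\nu_{m+1}\ge2\nu_m$ if $m\ge1$.
\item[(b)] $\nu_{m+1}\ge\xi^2\nu_m\nu_{m-1}$ if $m\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ be the first of $m+1$ remaining pool users, at a state whose lowest level is $b$. Let it take any action, leading to the state $\mb L$. Let $x$ be the next user, so that $c_m(\mb L)\ge\nu_mb$. In each part, we construct a continuation that is costly for $y$.

(a) Put $B=\nu_mb/(2\kappa)$. It suffices to find a continuation that takes every pool carrier with $L_k\le CB$. By (\ref{eq:cost}), the cost of $y$ is then at least $CB/2\ge2\nu_mb$. If $\lambda\ge B$ at $\mb L$, Lemma \ref{lem:pool} provides one.

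Otherwise, at least $m+1$ carriers have level below $B$. Let $x$ put power $\gamma^*B$ on all but $m-1$ of them, say on $s\ge2$ carriers. A bottom set $A'$ of the new state consists of the $m-1$ others and one further carrier, of level at least $B$. Apply Lemma \ref{lem:pool}, where $J$ consists of the pool carriers outside $A'$ that have level at most $CB$ and are not used by $x$. At least $s-1$ carriers of $x$ are not used again. Its cost is therefore at most
\begin{equation*}
\frac{s\gamma^*B}{(s-1)f^*}\le2\kappa B\le c_m(\mb L).
\end{equation*}
By (\ref{eq:threat}), this is an equilibrium path, and it takes every pool carrier with $L_k\le CB$.

(b) We begin with an observation. Consider any pool user, at a state with lowest level $b_0$, whose bottom sets have highest level $\lambda_0$, and where its largest acceptable cost is $c_0$. Call $p_0=\max\{\gamma^*b_0,\lambda_0\}$ its \emph{base power}. Lemma \ref{lem:base} gives
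\begin{equation*}
p_0/f^*=\max\{\kappa b_0,\ \kappa\lambda_0/\gamma^*\}\le(1-\eta)c_0 .
\end{equation*}
Suppose that this user puts at least $p_0$ on a lowest carrier that is not used again, and spends at most $p_0+H\xi c_0$ in total. Its cost is then at most $c_0$.

Now let $A$ be a bottom set of $\mb L$, and let $k\in A$ be a lowest carrier. Put
\begin{equation*}
B=\xi\nu_mb,\qquad B'=\xi\nu_{m-1}B.
\end{equation*}
Consider the following path.
\begin{itemize}
\item User $x$ puts its base power plus $B$ on $k$, and $\max\{B-L_j,0\}$ on every other pool carrier $j$. In the new state $\mb L'$, all levels are at least $B$, and $A\setminus\{k\}$ is a bottom set.
\item The next user $x'$ puts its base power on a lowest carrier $k'\in A\setminus\{k\}$, and $B'$ on every pool carrier outside $A$. Then $A\setminus\{k,k'\}$ is a bottom set.
\item The remaining users follow Lemma \ref{lem:pool} with this bottom set and $J=\emptyset$.
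\end{itemize}
Carrier $k$ is not used after $x$, and $k'$ is not used after $x'$. Moreover, $B\le\xi c_m(\mb L)$ and $B'\le\xi c_{m-1}(\mb L')$. By the observation and (\ref{eq:threat}), applied first to $x'$ and then to $x$, this is an equilibrium path.

On this path, every carrier of $A$ is taken. Outside $A$, user $y$ can capture a carrier only with power above $B'$. Its cost is thus at least $B'=\xi^2\nu_m\nu_{m-1}b$.
\end{proof}

\subsection{End of the proof}

Let $m_0=\lceil2\log_2(1/\xi)\rceil=O(\log H)$ and $a_m=\log_2(\xi^2\nu_m)$. Lemmas \ref{lem:base} and \ref{lem:amp}(a) give $\nu_m\ge2^{m+1}$, so $a_m\ge1$ for $m\ge m_0$. Lemma \ref{lem:amp}(b) gives $a_{m+1}\ge a_m+a_{m-1}$. With $\varphi=(1+\sqrt5)/2$, we obtain
\begin{equation}\label{eq:fib}
\log_2\nu_m\ge a_m\ge\varphi^{\,m-m_0-1}\qquad(m_0\le m\le H-1).
\end{equation}

Choose any numbers $\theta_m\in[2\kappa,2\nu_m]$. Starting from the initial state, let pool user $H-m$ transmit on one idle pool carrier, with a power $q\ge2\gamma^*$ such that $q/f(q/2)=\theta_m$. Such a power exists by continuity. One pool carrier stays idle. The remaining users follow Lemma \ref{lem:cells}, with this carrier as $k_0$ and with $J=\emptyset$.

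All users transmit on distinct carriers, so pool user $H-m$ has cost $\theta_m$. The lowest pool level is $2$ at each pool user's turn, so $\theta_m\le c_m(\mb L)$. By (\ref{eq:threat}) and backward induction, this is the path of an SE.

The choice $\theta_m=2\kappa$ gives every pool user its single-user optimum. The choice $\theta_m=2\nu_m$ gives, by (\ref{eq:fib}),
\begin{equation*}
\log_2(1/u_n)\ge\varphi^{\,H/2-O(\log H)}\qquad\text{for } n\le H/2 .
\end{equation*}
After the pool gains are halved, all nonzero gains lie in $[1/2,4/3]$, so $V_n\ge(3/8)^N$. Since $N/H$ depends only on $f$, the proposition holds for a small enough $c>0$ and all large $H$. \hfill$\square$

\end{document}
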